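# How many latent risks does additive neutral to the right regression need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The survival regression model of Riva-Palacio, Leisen and Griffin represents the cumulative hazard as a non-negative combination of $d$ latent risks. We study how large $d$ must be for regression functions fixed in advance to reproduce survival curves with uniform error $\varepsilon$. The true hazard is $s$-Hölder in $p$ covariates and may vanish. For $p\ge9$ and every $s>0$, the answer is $d=\varepsilon^{-\max\{p/s,\,(p-3)/2\}+o(1)}$. In this range the best regression functions exploit smoothness up to order $2p/(p-3)$ and no further. Such a saturation occurs for every $p\ge2$, already for quadratic hazards, and does not occur for $p=1$. For $2\le p\le8$ we determine the exponent for some values of $s$. The lower bounds hold whatever prior is placed on the latent risks.

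**Keywords:** Survival analysis, Latent competing risks, Non-negative rank, Saturation.

## 1 Introduction

The proportional hazards model of Cox (1972) writes the cumulative hazard as a function of the covariates times a function of time. Aalen (1980) allows a sum of such products, with terms of either sign. In Bayesian nonparametrics, Kim and Lee (2003) combined the Cox model with the neutral to the right priors of Doksum (1974). Riva-Palacio et al. (2022) extended this to the generalized additive neutral to the right regression (GANTR) model

$$S(t\mid z)=\exp\Big\{-\sum_{j=1}^d f_j(\beta,z)\,\mu_j(0,t]\Big\},\tag{1}$$

where the regression functions $f_j$ are non-negative and $(\mu_1,\dots,\mu_d)$ is a vector of completely random measures. Each term is a latent competing risk. They suggest splines, among other choices, for the $f_j$.

Since no term of (1) can be negative, its flexibility is not described by linear approximation theory. With signed coefficients, $O(\varepsilon^{-p/s})$ functions approximate every $s$-smooth function of $p$ covariates within $\varepsilon$. B-splines with non-negative coefficients have only second order accuracy in general (de Boor and Daniel, 1974), which leads to $\varepsilon^{-p/2}$ terms however large $s$ is. In this paper we ask how far any other choice of regression functions can improve on this.

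The question is one of approximate non-negative rank, and the closest earlier work concerns linear programming formulations of convex sets (Yannakakis, 1991). Ben-Tal and Nemirovski (2001) approximate the second order cone with size logarithmic in $1/\varepsilon$, and Bogomolov et al. (2015) give polylogarithmic formulations of cyclic polytopes. Our result for one covariate is a short consequence of their ideas. With several covariates, quadratic hazards correspond to the positive semidefinite cone. The lower bounds of Braun et al. (2015) and Fawzi (2021) for semidefinite constraints concern growth with the dimension. Here the dimension is fixed and $\varepsilon\to0$. We know of no earlier lower bound for this cone that is polynomial in $1/\varepsilon$ in that regime. In survival analysis, Liu (2026) studies the linear rank of log-hazard features.

Our lower bound has the form of a corruption bound (Razborov, 1992). It compares incidence counts by Fourier analysis, as do Hatami et al. (2020) and Cohen et al. (2025). Our construction uses the splitting of Fefferman and Phong (1978). It also lets distant pieces share one factorization, as Shitov (2014) and Kwan et al. (2022) do for polytopes, and it iterates a self-affine configuration, as do Logunov and Zakharov (2025). The new ingredients are a one-sided smoothing inequality valid in every dimension and a sharing scheme whose cost matches it.

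Section 2 introduces notation and Section 3 states the approximation problem. Section 4 contains the main results, Section 5 gives examples and Section 6 concludes. The proofs are in the supplementary material, which follows the references.

## 2 Preliminaries

The $C^s$ norm is the maximum of the supremum norms of the derivatives of order less than $s$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of those of order $\lceil s\rceil-1$. Let $\mathcal F_{s,p}$ consist of the restrictions to $[0,1)^p$ of the non-negative functions on $\mathbb R^p$ with $C^s$ norm at most one. Limits are taken as $\varepsilon\to0$, and constants never depend on $\varepsilon$.

**Definition 1.** For a class $\mathcal F$ of functions on a common domain, $N(\mathcal F,\varepsilon)$ is the least size of a *dictionary* of Borel functions $f_1,\dots,f_d\ge0$ such that every $F\in\mathcal F$ is uniformly within $\varepsilon$ of a non-negative combination of them.

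Non-negativity is harmless away from zeros, because of the following observation.

**Lemma 1.** *Let $E\subset\mathbb R^p$ have diameter at most $h$, let $z_0\in E$, and put $\phi_\sigma(z)=((z-z_0)/h)^\sigma$ for multi-indices $\sigma$. A polynomial $\sum_\sigma c_\sigma\phi_\sigma$ with $c_0\ge\sum_{\sigma\ne0}|c_\sigma|$ is a non-negative combination of the functions $1$ and $1\pm\phi_\sigma$, which are non-negative on $E$.*

Indeed, $c_\sigma\phi_\sigma=|c_\sigma|(1\pm\phi_\sigma)-|c_\sigma|$. Taylor expansion on a grid then gives $N=O(\varepsilon^{-p/s})$ for functions on a cube with bounded $C^s$ norm and a fixed positive lower bound.

## 3 Survival regression model

Let $\mathcal H_{s,p}$ be the set of Borel hazards $\lambda(t,z)$, $0<t\le1$, with $\lambda(t,\cdot)\in\mathcal F_{s,p}$ for every $t$. Write $S_\lambda(t\mid z)=\exp\{-\int_0^t\lambda(u,z)\,du\}$. We first hold $\beta$ fixed and omit it.

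**Definition 2.** $D_{s,p}(\varepsilon)$ is the least $d$ for which there are Borel functions $f_1,\dots,f_d\ge0$ with the following property. For every $\lambda\in\mathcal H_{s,p}$, there are finite measures $\mu_1,\dots,\mu_d$ on $(0,1]$ for which (1) satisfies

$$\sup_{0<t\le1,\ z\in[0,1)^p}|S(t\mid z)-S_\lambda(t\mid z)|\le\varepsilon.\tag{2}$$

The measures may be discrete. Hence, if $d<D_{s,p}(\varepsilon)$, there is a true hazard for which (2) has posterior probability zero under every prior and at every sample size.

**Proposition 1.** *For $\varepsilon\le1/6$,*
$$N(\mathcal F_{s,p},6\varepsilon)\le D_{s,p}(\varepsilon)\le N(\mathcal F_{s,p},\varepsilon/2).$$

## 4 Characterization of the number of latent risks

Define
$$\gamma=\max\Big\{\frac ps,\ \frac{p-1}4,\ \frac{p-3}2\Big\}.$$

**Theorem 1.** *For every $p\ge1$ and $s>0$ there is $c>0$ such that $D_{s,p}(\varepsilon)\ge c\,\varepsilon^{-\gamma}$ for all small $\varepsilon$.*

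The next theorem shows that this exponent is attained in a wide range.

**Theorem 2.** *We have $D_{s,p}(\varepsilon)=\varepsilon^{-\gamma+o(1)}$ in each of the following cases:*

*i) $p\ge9$ and $s>0$;*

*ii) $p\ge7$ and $s\ge4$;*

*iii) $p\ge1$ and $s\le3$;*

*iv) $p=2$ and $s\le4$;*

*v) $p=1$ and $s>0$.*

*For $2\le p\le6$ and $s\ge4$, we have $D_{s,p}(\varepsilon)\le\varepsilon^{-\min\{(p-1)/2,\,(p+1)/4\}+o(1)}$.*

Fitting the regression functions does not remove the lower bound, in the following two senses.

**Corollary 1.** *Let $p\ge1$ and $s>0$.*

*i) Fix $b>0$. Suppose that $\beta$ ranges over at most $\varepsilon^{-b}$ values and that, for each $\lambda\in\mathcal H_{s,p}$, some $\beta$ and some measures satisfy (2). Then $d\ge\varepsilon^{-\gamma+o(1)}$.*

*ii) There is a single $\lambda^\star\in\mathcal H_{s,p}$ such that, for all small $\varepsilon$, any non-negative Borel functions with $\sup_{t,z}|\lambda^\star(t,z)-\sum_{j\le d}f_j(z)a_j(t)|\le\varepsilon$ have $d\ge c\,\varepsilon^{-\gamma}$.*

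We now state the main step behind each theorem. Let $p\ge2$ and $q=p-1$, and write $z=(x,y)\in\mathbb R^q\times\mathbb R$. For functions on $[0,1]^q\times\mathbb R$, put
$$I_u(f,g)=\int f(x,\,b+\langle a,x\rangle+u)\,g(a,b)\,dx\,da\,db.$$
This is the total weight of pairs in which a point lies at height $u$ above a hyperplane.

**Lemma 2.** *For non-negative $f,g\in L^2$ and $u>0$,*
$$I_u(f,g)\le q\,I_0(f,g)+(4\pi u)^{q/2}\|f\|_2\|g\|_2.$$

The upper bound reduces to functions that vanish quadratically on a nearly flat graph. Let $\Omega=[0,1)^q\times[-2p,2p]$ and $\Omega'=[-1,2]^q\times[-3p,3p]$. Call $\varphi:[0,1)^q\to\mathbb R$ *$\eta$-flat* if
$$|\varphi(0)|\le1,\qquad \max_i|\partial_i\varphi|\le1,\qquad|\nabla\varphi(x)-\nabla\varphi(x')|\le\eta|x-x'|^{s/2-1}.$$
Set
$$\nu_0=\max\Big\{\frac{4-s}{s-2},\frac{p-7}2\Big\},\qquad\kappa(\nu)=\frac{p+1+(p-1)\nu}{4+2\nu}.$$

**Proposition 2.** *Let $p\ge2$, $2<s\le4$, $\nu>\nu_0$ and $\alpha>\max\{p/s,\kappa(\nu)\}$. There is $\eta>0$ with the following property. Let $\mathcal G$ be bounded in $C^s(\Omega')$, and suppose that each $G\in\mathcal G$ satisfies*
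$$(y-\varphi(x))^2\le G(x,y)\le4(y-\varphi(x))^2\quad\text{on }\Omega$$
*for some $\eta$-flat $\varphi$. Then $N(\mathcal G|_\Omega,\varepsilon)=O(\varepsilon^{-\alpha})$.*

## 5 Examples

### 5.1 Quadratic hazards

Consider time-constant hazards that are squares of affine functions with bounded coefficients. A signed additive model represents all of them exactly with $(p+1)(p+2)/2$ terms. With fixed regression functions, model (1) needs $O(\log(1/\varepsilon))$ terms for $p=1$ and at least $c\,\varepsilon^{-1/4}$ terms for $p=2$. For $p\ge7$ it needs $\varepsilon^{-(p-3)/2+o(1)}$ terms. The lower bounds persist if a multiplicative error of a factor two in the hazard is also allowed; see (S1).

### 5.2 Hazards that are smooth in time

Suppose that $\lambda(\cdot,z)$ is bounded in $C^s[0,1]$ uniformly in $z$, as in an accelerated failure time model with a smooth baseline hazard and bounded acceleration factors. The construction for $p=1$ can then be applied to the time variable. It gives $\varepsilon^{-1/s+o(1)}$ latent hazards that do not depend on $\lambda$, with regression functions that do. Thus, for large $s$ and $p\ge2$, the hazard in Corollary 1 ii) cannot be equally smooth in time.

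## 6 Conclusions

With at least nine covariates, the best choice of regression functions lowers the spline exponent $p/2$ to $(p-3)/2$ for sufficiently smooth hazards, and no choice lowers it further. The obstruction comes from hazards that approach zero, and disappears if they have a fixed positive lower bound. Our construction is asymptotic, has large constants and uses discontinuous regression functions. We have not determined the exponent for all $s$ when $2\le p\le8$. For example, with two covariates and $s\ge8$ it lies between $1/4$ and $1/2$.

## Supplementary material

### S.1 Proof of Proposition 1

Since $S_\lambda\ge e^{-1}$, condition (2) gives $S\ge1/6$, so the cumulative hazards differ by at most $6\varepsilon$. Taking time-constant hazards and $t=1$ proves the first inequality.

For the second, replace $\lambda(t,\cdot)$ by the first nearest element of a finite $\varepsilon/2$-net of $\mathcal F_{s,p}$. Approximating these elements within $\varepsilon/2$ gives Borel coefficients $a_j(t)\ge0$. Set $\mu_j(dt)=a_j(t)\,dt$. ∎

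### S.2 Proof of Lemma 2

Let $\tau_uf(x,y)=f(x,y+u)$ and
$$R_if(\dots,a_i,\dots,y)=\int_0^1f(\dots,x_i,\dots,y+a_ix_i)\,dx_i.$$
The operators $R_i$ preserve non-negativity and commute with $\tau_u$. With $R=R_q\cdots R_1$, we have $I_u(f,g)=\langle\tau_uRf,g\rangle$.

At frequency $\xi$ in $y$, the operator $R_i$ has kernel $e^{\mathrm i\xi a_ix_i}$ on $L^2[0,1]$. By Plancherel's theorem its norm is at most $(2\pi/|\xi|)^{1/2}$. Since $|1-e^{-\mathrm i\xi u}|\le(2|\xi|u)^{1/2}$, it follows that $\|(1-\tau_{-u})R_i\|\le(4\pi u)^{1/2}$.

Define $e_0=f$ and $e_i=\big((1-\tau_{-u})R_ie_{i-1}\big)_+$. Then $\|e_q\|_2\le(4\pi u)^{q/2}\|f\|_2$, and
$$0\le e_i\le R_i\cdots R_1f,\qquad\tau_uR_ie_{i-1}\le R_ie_{i-1}+\tau_ue_i.$$
Applying $R_q\cdots R_{i+1}$ gives
$$\tau_uR_q\cdots R_ie_{i-1}\le Rf+\tau_uR_q\cdots R_{i+1}e_i.$$
These $q$ inequalities combine to give $\tau_uRf\le qRf+\tau_ue_q$. Integrate against $g$. ∎

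### S.3 Proofs of Theorem 1 and Corollary 1

We construct $\mathcal T_\varepsilon\subset\mathcal F_{s,p}$, of size polynomial in $1/\varepsilon$, with $N(\mathcal T_\varepsilon,\varepsilon)\ge c\,\varepsilon^{-\gamma}$. Theorem 1 then follows from Proposition 1.

*The exponent $p/s$.* This part is standard. Take $n\asymp\varepsilon^{-p/s}$ disjoint bumps of height $4\varepsilon$, with $n$ a power of two, such that every sum of distinct bumps lies in $\mathcal F_{s,p}$. Use the $n$ sums selected by the positive entries in the rows of a Hadamard matrix. Evaluating their approximations at the peaks gives a matrix of rank at most $d+1$ within $1/2$ of the Hadamard matrix in every entry. All singular values of the latter equal $\sqrt n$, so $(n-d-1)n\le n^2/4$. Hence $d\ge3n/4-1$.

*The other exponents.* Let $p\ge2$, and rescale the last covariate to $[0,p+1)$. For $(a,b)\in[0,1]^q\times[0,1]$, put $\Delta=y-b-\langle a,x\rangle$. A fixed multiple of each $\Delta^2$ belongs to the class, by extension with a smooth cutoff. Take $(a,b)$ in a grid of mesh $\varepsilon$, and extend the coefficients of the approximations to step functions $g_j(a,b)\ge0$. After multiplying $\varepsilon$ by a constant, we obtain in particular

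$$\tfrac12\Delta^2-\varepsilon\le\sum_{j=1}^df_j(x,y)g_j(a,b)\le2\Delta^2+\varepsilon.\tag{S1}$$

Discard terms that vanish identically, so that all factors are bounded, and extend the factors by zero. Integration gives $\sum_j\|f_j\|_1\|g_j\|_1\le C$. Put $u^2=4p\varepsilon<1$. By (S1),

$$\sum_j\{I_u(f_j,g_j)-qI_0(f_j,g_j)\}\ge u^2/2-p\varepsilon=u^2/4.\tag{S2}$$

Fix $j$. Let $f^{(k)}=f_j\mathbb 1\{2^k\le f_j<2^{k+1}\}$ for $k\in\mathbb Z$, and define $g^{(l)}$ likewise. Where $\Delta=u$ we have $f_jg_j\le3u^2$. Thus only pairs with $2^{k+l}\le3u^2$ contribute to $I_u$, and Lemma 2 applied to these pairs gives
$$I_u(f_j,g_j)-qI_0(f_j,g_j)\le Cu^{q/2}\sum_{2^{k+l}\le3u^2}\|f^{(k)}\|_2\|g^{(l)}\|_2.$$

Now $\|f^{(k)}\|_2^2$ is at most $2^{k+1}\|f^{(k)}\|_1$. It is also at most $4^{k+1}$ times the measure of the level set. The same holds for $g^{(l)}$. The level sets are disjoint, so the Cauchy–Schwarz inequality gives
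$$\sum_{k+l=m}\|f^{(k)}\|_2\|g^{(l)}\|_2\le C\min\big\{2^{m/2}(\|f_j\|_1\|g_j\|_1)^{1/2},\ 2^m\big\}.$$
Sum over $2^m\le3u^2$ and then over $j$. By (S2),
$$u^2\le Cu^{q/2}\min\{u\sqrt d,\ u^2d\}.$$
Therefore $d\ge c\,u^{-(p-3)}$ and $d\ge c\,u^{-(p-1)/2}$. This proves Theorem 1.

*Corollary 1 i).* Fix an integer $R$ and let $\mathcal T=\mathcal T_{12R\varepsilon}$. Place any $R$ members of $\mathcal T$ on consecutive time intervals of length $1/R$. Taking increments of cumulative hazards shows that the dictionary of one value of $\beta$ approximates all $R$ members within $12R\varepsilon$.

By counting $R$-tuples, in any subset of $\mathcal T$ some value of $\beta$ serves a fraction at least $\varepsilon^{b/R}$. Greedy selection therefore covers $\mathcal T$ with $O(\varepsilon^{-b/R}\log(1/\varepsilon))$ values. The union of their dictionaries has at least $c_R\,\varepsilon^{-\gamma}$ elements. Since $R$ is arbitrary, the claim follows.

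*Corollary 1 ii).* Let $\lambda^\star(t,\cdot)$ run through a countable dense subset of $\mathcal F_{s,p}$ on disjoint time intervals. Then $d\ge N(\mathcal F_{s,p},2\varepsilon)$. ∎

### S.4 Proof of Proposition 2

We need a classical type of lattice point estimate.

**Lemma 3.** *Let $R\ge1$ and $\zeta\in\mathbb R^q$. The number of $e\in\mathbb Z^q\cap[-R,R]^q$ for which $|e|^2+\langle\zeta,e\rangle$ lies in a given unit interval is at most $C_qR^{\max\{4,q-2\}}\log(2R)$.*

*Proof.* This is trivial for $q\le4$. Otherwise put $S_i(t)=\sum_{|k|\le R}e^{\mathrm it(k^2+\zeta_ik)}$. Let $\psi$ be a multiple of the Fejér kernel with $\psi\ge1$ on $[-1,1]$ and Fourier transform supported in $[-1,1]$. By Fourier inversion and Hölder's inequality, the count is at most
$$C\int_{-1}^1\prod_i|S_i|\le CR^{q-4}\max_i\int|S_i|^4\psi.$$

Expand the fourth power, and pass to differences and sums of the indices. The last integral is at most a constant times the number of integers $h,h',k,k'\in[-2R,2R]$ with
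$$|hk+h'k'+\zeta_i(h+h')|\le1.$$
The pair $(h,h')=(0,0)$ contributes $O(R^2)$. For any other pair, $hk+h'k'$ has at most three possible values. Each is attained at most $1+4R\gcd(h,h')/\max(|h|,|h'|)$ times. Pairs with greatest common divisor $g$ contribute $O(R/g)$ to the sum of the ratios $\gcd/\max$. The total is thus $O(R^2\log(2R))$. ∎

**Step 1: auxiliary classes.** Choose $\alpha_1$ with $\max\{p/s,\kappa(\nu)\}<\alpha_1<\alpha$. Let $m$ be a large fixed integer, and set
$$n=\lceil m^\nu\rceil,\qquad K=m^2n,\qquad\eta=(pK)^{-1},\qquad L=20p.$$
Since $\nu>(4-s)/(s-2)$, we may assume $4pK^{2/s}\le mn$. Two further lower bounds on $m$ appear in Steps 2 and 4. Once $m$ is fixed, choose an integer $r$ with $K^{2/r}\le2$ and $p/r<\alpha-\alpha_1$.

Fix any $A\ge1$. For $k\ge0$, let $\mathcal V_k$ consist of the $G\in C^r(\Omega)$ such that, for some $\eta$-flat $\varphi$,
$$1\le\frac{G(x,y)}{(y-\varphi(x))^2+K^{-2k}}\le4,\qquad\|\nabla^rG\|\le AK^{2rk/s}.$$
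The derivative is measured in the operator norm. We have $|\varphi|\le p$, so $G\le40p^2$. By interpolation, derivatives of order $i\le r$ are $O(K^{2ik/s})$. We will show that, uniformly in $k$ and $\varepsilon\le1$,

$$N_k:=N(\mathcal V_k,(k+1)\varepsilon)\le CK^{2\alpha_1k}\varepsilon^{-p/r}.\tag{S3}$$

**Step 2: blocks and types.** Take integer indices
$$i\in\{0,\dots,m-1\}^q,\quad j\in\{0,\dots,n-1\}^q,\quad a\in\{-m,\dots,m\}^q,\quad|l|\le pK,$$
and put $x_{ij}=i/m+j/(mn)$. The *block* $B=(i,j,a,l)$ is the image of $\Omega$ under
$$\Phi_B(\xi,\omega)=\Big(x_{ij}+\frac{\xi}{mn},\ \frac{l+\langle a,\xi\rangle+\omega}{K}\Big).$$
Put $w=l-n\langle a-i,i\rangle$, and define the *type* of $B$ as
$$\big(j,\ \ a-2i,\ \ i\bmod L,\ \ \lfloor w/n\rfloor,\ \ w\bmod L\big).$$
Blocks of one type form short vertical stacks arranged along a paraboloid. Since $|w|\le C_pm^2n$, the number $M$ of types is at most $C_pm^{p+1}n^{p-1}$. For large $m$, this gives $M\le K^{2\alpha_1}$.

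**Step 3: blocks along the graph.** Fix $G\in\mathcal V_k$ with $k\ge1$, and its function $\varphi$. Let $a$ be a nearest integer vector to $m\nabla\varphi(0)$. For each $(i,j)$, let $l$ be a nearest integer to $K\varphi(x_{ij})$. Call the resulting disjoint blocks *active*.

For an active block $B$, set
$$G_B=K^2\,G\circ\Phi_B,\qquad\varphi_B(\xi)=K\varphi\big(x_{ij}+\xi/(mn)\big)-l-\langle a,\xi\rangle.$$
Then $|\varphi_B(0)|\le1/2$, and $\nabla\varphi_B=m\nabla\varphi-a$ has entries in $[-1,1]$. Its Hölder constant is at most $K(mn)^{-s/2}\eta\le\eta$. Hence $\varphi_B$ is $\eta$-flat.

Call $v=K(y-\varphi(x))$ the *height* of $(x,y)$. On an active block, $v=\omega-\varphi_B(\xi)$. The active blocks therefore contain every point with $|v|\le p$, and only points with $|v|\le3p$. In particular they lie in $\Omega$.

The linear part of $\Phi_B$ has norm at most $2p/(mn)\le K^{-2/s}/2$. Since $K^2\le2^r$, we conclude that $G_B\in\mathcal V_{k-1}$.

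**Step 4: overlap.** A *copy* is a pair $(B,B')$ in which $B$ is active and $B'\ne B$ has the same type. It *covers* the points of $B'\cap\Omega$. We claim:

$$\begin{gathered}\text{no copy covers a point of an active block, and}\\ \text{a point of height }v\text{ is covered by at most }v^2/(80p^2)\text{ copies.}\end{gathered}\tag{S4}$$

Write $B'=(i+e,j,a+2e,l')$, and let $w'$ be its value of $w$. Then
$$e\in L\mathbb Z^q,\qquad w'-w\in L\mathbb Z,\qquad|w'-w|<n,$$
$$l'-l=n(\langle a,e\rangle+|e|^2)+w'-w.$$
Put $\theta=m\nabla\varphi(0)-a\in[-\frac12,\frac12]^q$. At $(x,y)=\Phi_{B'}(\xi,\omega)$, flatness and the choice of $\eta$ give
$$|K\varphi(x)-l-\langle a+\theta,ne+\xi\rangle|\le3/2.$$
Consequently,

$$\big|v-n(|e|^2+\langle\zeta,e\rangle)-(w'-w)\big|\le3p,\qquad\zeta=2\xi/n-\theta.\tag{S5}$$

If $e=0$, then $|v|\ge L-3p=17p$. If $e\ne0$, then $|e|\ge20p$ and $|\zeta|\le3\sqrt p$, so $n|e|^2/2\le v\le2n|e|^2$. In both cases $|v|>3p$, which proves the first part of (S4).

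Now fix a point. It determines $i+e$, $j$ and $\xi$, and hence $\zeta$. Each value of $e$ determines $B$. The possible blocks $B'$ are then disjoint because $L>4p$, so each $e$ gives at most one copy covering the point. The contribution of $e=0$ is thus at most $v^2/(289p^2)$.

If some $e\ne0$ contributes, put $R=(2v/n)^{1/2}$. Then $1\le R\le2\sqrt p\,m$, and every contributing $e$ has $|e|\le R$. By (S5), the values $|e|^2+\langle\zeta,e\rangle$ lie in an interval of length at most $8p$. Since $v^2=n^2R^4/4$, Lemma 3 bounds the number of these $e$ by
$$C_pR^{\max\{4,p-3\}}\log(2R)\le C_p'\,v^2\,\frac{m^{(p-7)_+}\log m}{n^2}.$$
We have $2\nu>(p-7)_+$, so this is at most $v^2/(160p^2)$ for large $m$. This proves (S4).

**Step 5: recursion.** For a type $\tau$ and a function $g$ on $\Omega$, define on $\Omega$
$$E_\tau g=\sum_{B'\text{ of type }\tau}\mathbb 1_{B'}\;g\circ\Phi_{B'}^{-1}.$$
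These operators preserve non-negativity and do not depend on $G$. Writing $\tau(B)$ for the type of $B$, define $W$ by
$$G=K^{-2}\sum_{B\text{ active}}E_{\tau(B)}G_B+W.$$
By (S4), $W=0$ on the active blocks. Elsewhere, since $G_B\le40p^2$,
$$W\ge K^{-2}(v^2-v^2/2)\ge p^2/(2K^2).$$

The family of all blocks generates a fixed finite partition of $\Omega$. On each part, either $W=0$ or $W\ge p^2/(2K^2)$. There $W$ is a sum of boundedly many functions, each defined on a convex set containing the part, with derivatives of order $i\le r$ bounded by $CK^{2ik/s}$.

Intersect the parts with a grid whose mesh is a small constant times $K^{-2k/s}\varepsilon^{1/r}$. Taylor expansion to degree $r-1$ and Lemma 1 approximate $W$ within $\varepsilon$. This uses a dictionary of size $CK^{2pk/s}\varepsilon^{-p/r}$ that does not depend on $G$. The same argument gives $N_0\le C\varepsilon^{-p/r}$, since members of $\mathcal V_0$ are at least one.

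Next apply every $E_\tau$ to an optimal dictionary for $\mathcal V_{k-1}$, and approximate each $G_B$ within $k\varepsilon$. Since $|v|\le3pK$, (S4) shows that at most $K^2$ of these errors occur at any point. Each is multiplied by $K^{-2}$, so their total is at most $k\varepsilon$. Hence
$$N_k\le MN_{k-1}+CK^{2pk/s}\varepsilon^{-p/r}.$$
As $M\le K^{2\alpha_1}$ and $p/s<\alpha_1$, this proves (S3).

**Step 6: smoothing.** Let $G\in\mathcal G$, and choose $k$ with $K^{-2k}\le\varepsilon<K^{2-2k}$. Take a smooth compactly supported kernel with integral one and vanishing moments of orders one to three. Convolve $G$ with it at a bandwidth equal to a small constant times $K^{-2k/s}$. The result $\bar G$ satisfies $|\bar G-G|\le K^{-2k}$ on $\Omega$, and $\bar G+2K^{-2k}\in\mathcal V_k$ for a suitable fixed $A$.

Apply (S3) with $\varepsilon/(k+1)$ in place of $\varepsilon$. Since $k=O(\log(1/\varepsilon))$,
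$$N(\mathcal G|_\Omega,4\varepsilon)\le C\varepsilon^{-\alpha_1-p/r}(k+1)^{p/r}=O(\varepsilon^{-\alpha}).\qquad∎$$

### S.5 Proof of Theorem 2

By Theorem 1 and Proposition 1, only upper bounds on $N(\mathcal F_{s,p},\varepsilon)$ remain. For $s\le2$, multilinear interpolation on a grid gives $O(\varepsilon^{-p/s})$.

**Several covariates.** Take $p,s,\nu,\alpha,\eta$ as in Proposition 2. We show by induction on $k=0,\dots,p$ that

$$N(\mathcal F_{s,k},\varepsilon)=O(\varepsilon^{-\alpha}).\tag{S6}$$

The case $k=0$ concerns constants. For $k\ge1$, take $F\in\mathcal F_{s,k}$ with its extension to $\mathbb R^k$. Following Fefferman and Phong (1978), put
$$\rho(z)=\max\big\{F(z)^{1/s},\ \max_i(\partial_i^2F(z))_+^{1/(s-2)}\big\}\le1.$$

If $h>\rho(z)$, then $h^{-s}F(z+h\,\cdot)$ has $C^s$ norm at most a constant on $[-2,2]^k$. To see this, note that its Taylor polynomial at zero has degree at most three. This polynomial is at least $-C$ on that cube, because $F\ge0$. Its constant term and the diagonal entries of its Hessian are at most one. Taking the even part bounds the Hessian from below, and the bound on the trace then bounds it from above. The odd part is bounded in absolute value by the even part plus $C$. All coefficients are therefore bounded.

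Let $c_0\in(0,1)$ be a small constant, chosen last. Subdivide $[0,1)^k$ dyadically. Stop at a cube $Q$, with side $\ell$ and lower corner $z_Q$, as soon as $\ell\le c_0\rho(z_Q)$ or $\ell\le\varepsilon^{1/s}$. For a stopped cube, set
$$h=\ell/c_0,\qquad\tilde F=h^{-s}F(z_Q+h\,\cdot).$$
The parent of $Q$ did not stop, so $\tilde F$ has $C^s$ norm at most $C$ on $[-1,1]^k$, with $C$ independent of $c_0$. The cube $Q$ corresponds to $[0,c_0)^k$.

If $\ell\le\varepsilon^{1/s}$, then $F=O(\varepsilon)$ on $Q$ and we approximate it by zero. Otherwise $\max\{\tilde F(0),\max_i\partial_i^2\tilde F(0)\}\ge1$. Choose a constant $c_1\in(0,1)$ such that the second derivatives of $\tilde F$ stay within $1/2$ of their values at zero on $[-c_1,c_1]^k$. Put $c_2=c_1^2/(72p^2)$. There are two cases.

*Case 1: $\tilde F(0)\ge c_2$.* For small $c_0$ we have $\tilde F\ge c_2/2$ on $[0,c_0)^k$. Lemma 1 gives accuracy $\delta$ with $O(\delta^{-k/s})$ functions.

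*Case 2: $\tilde F(0)<c_2$.* For some coordinate, which we call $y$, we have $\Lambda=\partial_y^2\tilde F(0)\in[1,C]$. Then $\Lambda/2\le\partial_y^2\tilde F\le2\Lambda$ on $[-c_1,c_1]^k$.

For $x$ in a fixed neighbourhood of zero, $\tilde F(x,0)\le2c_2$. Let $X(x)$ minimize $\tilde F(x,\cdot)$ on $[-c_1,c_1]$. Strong convexity and $\tilde F\ge0$ give $X(x)^2/4\le2c_2$. So $|X|\le c_1/(3p)$, and the minimum is interior.

By the implicit function theorem, $X$ is bounded in $C^{s-1}$. The non-negative function $F_1(x)=\tilde F(x,X(x))$ is bounded in $C^s$, because $\nabla F_1(x)=\nabla_x\tilde F(x,X(x))$. After multiplication by a cutoff and a constant, it is covered by the induction hypothesis. The difference satisfies
$$\tfrac\Lambda4(y-X(x))^2\le\tilde F(x,y)-F_1(x)\le\Lambda(y-X(x))^2.$$

Substitute $(c_0x,\,c_1y/(3p))$ for $(x,y)$. The graph becomes that of $\varphi(x)=3pX(c_0x)/c_1$, which is $\eta$-flat for small $c_0$. Add dummy variables if $k<p$. For small $c_0$, the difference is defined on $\Omega'$ and the cube corresponds to a subset of $\Omega$. Proposition 2 then applies after multiplication by a factor bounded above and below.

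Taking the union of the dictionaries for both cases and all choices of the coordinate $y$, we obtain accuracy $\delta\le1$ on the rescaled cube with $O(\delta^{-\alpha})$ functions that do not depend on $F$. Use $\delta=\varepsilon/\ell^s$. Include this dictionary, extended by zero, for every dyadic cube of side $\ell>\varepsilon^{1/s}$. The stopped cubes are disjoint, so the error is $O(\varepsilon)$. Since $s\alpha>p$, the total size is at most
$$C\sum_{\ell\text{ dyadic},\ \ell\le1}\ell^{-k}(\ell^s/\varepsilon)^\alpha=O(\varepsilon^{-\alpha}).$$
This proves (S6).

It remains to choose $\nu$. Direct substitution gives
$$\kappa\Big(\frac{4-s}{s-2}\Big)=1+\frac{p-3}s,\qquad\kappa\Big(\frac{p-7}2\Big)=\frac{p-3}2\quad(p\ge7),\qquad\lim_{\nu\to\infty}\kappa(\nu)=\frac{p-1}2.$$
Letting $\nu\downarrow\nu_0$ or $\nu\to\infty$, we obtain for $2<s\le4$ the two upper exponents
$$\max\Big\{\frac ps,\ 1+\frac{p-3}s,\ \frac{p-3}2\Big\}\qquad\text{and}\qquad\max\Big\{\frac ps,\ \frac{p-1}2\Big\}.$$
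The first gives iii) for $p\ge2$, and the second gives iv). A smoother class is contained in a constant multiple of a less smooth one. Taking $s=3$ therefore completes i), and taking $s=4$ gives ii) and the last assertion.

**One covariate.** We use the folding of Ben-Tal and Nemirovski (2001), and products of factors as in Bogomolov et al. (2015). For $x,a\in[-1,1]$ and $Tx=2|x|-1$,
$$(x-a)^2=4(x_+a_-+x_-a_+)+\tfrac14(Tx-Ta)^2.$$
Iterating $k$ times approximates all these squares within $4^{1-k}$, using $2k$ non-negative functions of $x$.

A polynomial of degree at most two with values in $[0,1]$ on $[-1,1]$ is a non-negative combination, with bounded coefficients, of $1$, $1\pm x$, $1-x^2$ and one such square. If it is convex, expand it at its minimizer on the interval. If it is concave, subtract its chord.

A polynomial of degree less than $s$ that is non-negative on $[-1,1]$ is a constant times at most $\lceil s\rceil$ such factors, each with supremum one. By compactness, the constant is at most $C_s$ times the supremum of the polynomial. Products of dictionary elements therefore approximate a bounded family of such polynomials within $\varepsilon$, using $O(\log^{\lceil s\rceil}(1/\varepsilon))$ functions.

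Finally, on each interval of length $\varepsilon^{1/s}$, the Taylor polynomial of $F$ plus $C\varepsilon$ is bounded, non-negative and within $2C\varepsilon$ of $F$. Hence
$$N(\mathcal F_{s,1},\varepsilon)=O\big(\varepsilon^{-1/s}\log^{\lceil s\rceil}(1/\varepsilon)\big),$$
which proves v). ∎
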